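# The memory of competitive bidding strategies for online linear optimization with inventory management constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bidding strategies for buying or selling with a finite inventory keep a list of virtual storages that can grow in every slot. This paper determines how much memory is needed. We consider deterministic strategies, a lossless storage without rate limits, a fixed price fluctuation ratio $\theta>1$, and competitive ratios with an additive constant. The number of bids is not capped, and the history of demand or supply can be read for free. For both cost minimization and profit maximization, we prove that $\Theta(\log^2(1/\varepsilon))$ bits of memory are necessary and sufficient to come within $\varepsilon$ of the optimal ratio. The upper bound is attained by LOGBID, a strategy with $O(\log(1/\varepsilon))$ virtual storages and $O(1/\varepsilon)$ bids per slot. Rounding the existing strategies leaves order $1/\varepsilon$ virtual storages. We also show that a buyer who follows a fixed order-up-to curve cannot beat the ratio $\sqrt\theta$, however many bids it submits.

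*Keywords:* online bidding, inventory management, virtual storage, space complexity

## 1. Introduction

Lee et al. [1] study a market participant who owns a storage and must bid before the clearing price is known. In CostMin, the participant buys an asset to cover an online demand. In ProfitMax, it sells an online supply. Their strategies, DEMBID and SUPBID, approach the guarantees of algorithms that know the current price as the number of bids grows.

Both strategies rely on the *virtual storages* of Yang et al. [2]. A slot with positive demand or supply opens a new virtual storage with its own reservation price, so the list has no a priori bound on its length. The experiments in [1] compare the strategies with versions that keep only the physical storage, and the shortened versions usually do worse. This suggests a question that, to our knowledge, has not been asked: *how much of the list must a competitive bidder remember?*

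A first answer is to round prices to a grid of $O(1/\varepsilon)$ points and merge storages with equal reservation prices. This can leave order $1/\varepsilon$ storages, because a decreasing sequence of price peaks leaves one storage per peak. We show that a bidder can profit from such a sequence, and that the profit pays for forgetting almost all of it.

### 1.1. Our contributions

All results concern deterministic strategies in the model of Section 2. Asymptotic statements are for fixed $\theta$.

**Algorithm design.** LOGBID solves both problems to within $\varepsilon$ of the optimal ratio $\alpha$. It keeps $O(\log(1/\varepsilon))$ virtual storages, each described by $O(\log(1/\varepsilon))$ bits (Theorem 1).

**Lower bounds.** Every strategy with ratio $\alpha+\varepsilon$ needs $(1/16-o(1))\log_2^2(1/\varepsilon)$ bits, even with an approximate meter for its storage level (Theorem 2). Hence the best ratio with $M$ bits is
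$$\alpha+2^{-\Theta(\sqrt M)},$$
and no finite memory attains $\alpha$. For a buyer with a fixed order-up-to curve, the best ratio is exactly $\sqrt\theta$ (Theorem 3).

**Relation to earlier work.** The algorithms in [1–3] are not designed for a memory budget. Our reference policy is the threshold rule of one-way trading and $k$-search [4,5], applied to each unit as in [2]. Splitting the demand into separate units also appears in [6]. Memory as a resource for online algorithms goes back to Raghavan and Snir [7]. Our geometrically growing storages recall exponential histograms [8], although the size of those summaries is polynomial in $1/\varepsilon$. The lower bound uses the known link between trading guarantees and martingales [9].

## 2. Problem formulation

### 2.1. System model

Prices are normalized so that $p(t)\in[1,\theta]$. The storage has capacity $B$ and no losses. As in the analysis of [1], it has no rate limits.

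In slot $t$, the participant learns its demand or supply and submits finitely many price–quantity bids. It then learns $p(t)$. Buy bids priced at or above $p(t)$, and sell bids priced at or below $p(t)$, are accepted and settled at $p(t)$. The outcome must be feasible for every clearing price.

### 2.2. Cost minimization problem

The buyer faces demand $d(t)\ge0$ and buys $x(t)\ge0$. Its stored amount changes by $x(t)-d(t)$ and must stay in $[0,B]$. It minimizes $\sum_t p(t)x(t)$.

A strategy is $c$-competitive if $\mathrm{ALG}\le c\,\mathrm{OPT}+O(1)$. In such inequalities, $O(1)$ is independent of the input. The optimal ratio [2] is the root $\alpha\in(1,\theta)$ of
$$\alpha\ln\frac{\theta-1}{\theta-\theta/\alpha}=1 .$$

### 2.3. Profit maximization problem

The seller receives supply $u(t)\ge0$ and sells $y(t)\ge0$. Its stored amount changes by $u(t)-y(t)$ and must stay in $[0,B]$. It maximizes $\sum_t p(t)y(t)$.

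A strategy is $c$-competitive if $\mathrm{OPT}\le c\,\mathrm{ALG}+O(1)$. Here $\alpha$ denotes the root $\alpha\in(1,\theta)$ of
$$\alpha=\ln\frac{\theta-1}{\alpha-1},$$
the constant of one-way trading [4]. It is smaller than the benchmark $\ln\theta+1$ used in [1]. Our proofs confirm that it is the optimal ratio when an additive constant is allowed.

### 2.4. Tackling online problems with bounded memory

**Definition 1.** A strategy has *$M$ bits of memory* if it carries between slots a state from a set of size $2^M$. Its bids in slot $t$ are a function of the state and of the demands or supplies of slots $1,\dots,t$. Its next state is a function of the same data and $p(t)$.

Thus only information about prices is charged. We do not give the exact storage level for free, since its digits could serve as memory.

**A common form.** For the buyer, regard *empty space* as the asset. Demand creates empty space, and a purchase sells it. Both problems then describe a seller with supply $u(t)$, sales $y(t)$, level $b(t)\in[0,B]$ and price $z(t)\in[0,z_+]$, where $z_+=\theta-1$:

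| | $z(t)$ | $z_-$ | $L=\ln(z_+/z_-)$ | objective, up to $O(1)$ |
|---|---|---|---|---|
| CostMin | $\theta-p(t)$ | $\theta-\theta/\alpha$ | $1/\alpha$ | $\theta U-R$ |
| ProfitMax | $p(t)-1$ | $\alpha-1$ | $\alpha$ | $U+R$ |

Here $R=\sum_t z(t)y(t)$, $U(t)=\sum_{t'\le t}u(t')$, and $U=U(T)$ for an input of $T$ slots. We take $b(0)=0$. Any other known initial level can be added to $u(1)$, which affects only additive constants.

Label the units of supply by $s\in(0,U]$ in order of arrival, and define
$$P(s)=\max\{z(t):U(t-1)-B<s\le U(t)\},\qquad \Gamma=\int_0^U(P(s)-z_-)^+\,ds .$$
An input is *saturated* if $P(s)\ge z_-$ for all $s$.

**Lemma 1.** (a) If $R\ge\Gamma/L-\eta U-O(1)$ on all inputs, the strategy is $\alpha(1+\eta)$-competitive.

(b) An $(\alpha+\varepsilon)$-competitive strategy has $R\ge\Gamma/L-\theta\varepsilon U-O(1)$ on saturated inputs.

*Proof.* Regard any feasible schedule as selling units in order of arrival. A unit $s$ sold in slot $t$ satisfies $U(t-1)-B<s\le U(t)$, so it earns at most $P(s)$.

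Conversely, sell each unit in a slot that attains $P(s)$. This is feasible, because only units in $(U(t)-B,U(t)]$ remain after slot $t$. The offline value of $R$ is therefore $\int P(s)\,ds\le z_-U+\Gamma$, with equality on saturated inputs.

Let $E=\mathrm{ALG}-\alpha\,\mathrm{OPT}$ for the buyer and $E=\mathrm{OPT}/\alpha-\mathrm{ALG}$ for the seller. Substituting the entries of the table gives
$$E\le\Gamma/L-R+O(1),$$
with equality up to $O(1)$ on saturated inputs. Both claims follow, since ALG and OPT lie between $U$ and $\theta U$ up to $O(1)$. □

## 3. Online bidding strategy design

LOGBID is built on the following trade. Selling part of the asset slightly below its reservation price allows us to forget it, at a small cost. If that reservation price never arrives, the sale is a pure gain. The sale therefore insures the opposite gamble, which is to hold back a much cheaper part until the price returns. Each successful gamble pays for four more early sales. These gains compound, and so few storages survive.

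### 3.1. Bidding strategy design

Let $r$ be the least power of two with $r\ge8(4+L)$. Let $n\ge2r$ be a power of two.

**Lots and pieces.** Cut the supply into consecutive *lots* of size $\beta=B/n$, and let $J(t)=\lfloor U(t)/\beta\rfloor$. Lot $j$ *arrives* in the first slot with $J(t)\ge j$. It *expires* at the end of the first slot with $J(t)\ge j+n-1$. It is *live* from the first of these slots through the second. The incomplete lot is simply held.

Each lot consists of $n$ equal *pieces*, indexed by $i=0,\dots,n-1$. Piece $i$ has nominal price
$$\phi_i=z_-e^{iL/n}.$$
It becomes *due* if $z(t)\ge\phi_i$ in a slot where its lot is live. The reference policy sells each piece when it becomes due.

**Cells.** Partition the indices into *cells*. The indices below $2r$ are singletons. Each block $[2^g,2^{g+1})$ with $2r\le2^g<n$ is cut into $r$ equal *wide* cells. Number the cells $1,\dots,A$ in increasing order, so that $A\le r\log_2n$.

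A cell $a=[i,i+w)$ has width $w_a=w$, floor $\pi_a=\phi_i$ and spread $\sigma_a=\phi_{i+w-1}-\phi_i$. If $a$ is wide, its *feeder* is $[i/2,(i+w)/2)$. The feeder is again a cell, and distinct cells have distinct feeders.

A slot *reaches* $a$ if $z(t)\ge\pi_a$. The slots that reach $a$ cut time into the *rounds* of $a$, each such slot being the last of its round.

**Virtual storages.** Every unsold piece belongs to one storage of the following three kinds.

- The *pool* of a wide cell $a$ takes the feeder pieces of the first $K_a$ lots that arrive in the current round of $a$. The quota $K_a$ is fixed when the round starts, and initially $K_a=1$.
- The *open storage* of $a$ takes the cell-$a$ pieces of the lots that arrive in the current round, unless a pool takes them.
- A *sealed storage* is what remains of an open storage after its round has ended.

**Algorithm 1** (LOGBID, slot $t$).

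1. Assign the pieces of arriving lots to pools and open storages. Let $\Pi_a$ be the number of pieces in pool $a$, with $\Pi_a=0$ for singletons. Let $\delta_a$ be the number of lots in open storage $a$.
2. Offer every piece in pool $a$ at $\pi_a$.
3. If $\delta_a>0$, set $c_a=\min\{w_a,\,1+\lfloor4\Pi_a/\delta_a\rfloor\}$. In each lot of open storage $a$, offer the $c_a$ pieces of highest index at $\pi_a$.
4. Offer every other piece at its nominal price.
5. Lower to $0$ the offer of every piece whose lot expires in this slot. Submit one bid for each offer price, and observe $z(t)$.
6. For each cell $a$ reached, call the $\delta_ac_a$ pieces of Step 3 the *advance sales* of its open storage, and seal that storage. Delete all empty sealed storages.
7. For each cell $a$ reached, start a new round. If $a$ is wide, set
$$Q_a=\sum_{S\text{ sealed}}2^{\,a-a(S)-1}q(S),\qquad K_a=1+\lfloor2Q_a/w_a\rfloor .$$
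Here $a(S)$ is the cell of $S$, and $q(S)$ counts its advance sales that belong to unexpired lots.

A slot that reaches $a$ empties the open and sealed storages of all lower cells. Hence every $S$ in Step 7 has $a(S)\ge a$, and at most one newly sealed storage survives Step 6.

LOGBID is feasible, because at most $n-1$ lots and the incomplete lot remain after each slot. Of the free history in Definition 1, it uses only $u(t)$ and the size of the incomplete lot.

### 3.2. Competitive analysis of LOGBID

**Theorem 1.** *For both CostMin and ProfitMax, LOGBID is $\alpha(1+7\theta/n)$-competitive. It submits at most $n+1$ bids per slot, keeps at most $4r\log_2n$ virtual storages, and has $O(r\log^2n)$ bits of memory.*

For the buyer $r=64$, and for the seller $r=O(1+\ln\theta)$. Taking $n$ of order $1/\varepsilon$ gives the bounds in the introduction. The proof compares LOGBID with the nominal revenue
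$$V=\frac{\beta}{n}\sum_{\text{due pieces}}\phi_i .$$

**Lemma 2.** $V\ge\Gamma/L-5z_+(U+B)/n$.

*Proof.* Let $P_j$ be the highest price while lot $j$ is live, and fix a price level $v$.

The set $\{s:P(s)\ge v\}$ is covered by the intervals $I_t=(U(t-1)-B,U(t)]$ with $z(t)\ge v$. These intervals have length at least $B$ and lie in $(-B,U]$. A minimal subcover contains each point at most twice, so it has at most $2(U+B)/B$ members.

In each $I_t$, the units whose lot is not live in slot $t$ have measure at most $2\beta$, namely at most $\beta$ at each end. Thus
$$|\{s:P(s)\ge v\}|\le\beta\,\#\{j:P_j\ge v\}+4(U+B)/n .$$
Integrate over $v\in(z_-,z_+]$ and use $(z_+-z_-)/L\le z_+$ to get
$$\Gamma/L\le\frac{\beta}{L}\sum_j(P_j-z_-)^++4z_+(U+B)/n .$$

Put $\phi_n=z_+$. If the due pieces of lot $j$ are $0,\dots,\ell$, then $P_j\le\phi_{\ell+1}$. Since $\phi_{i+1}-\phi_i\le L\phi_{i+1}/n$,
$$\frac{P_j-z_-}{L}\le\frac1n\sum_{i=0}^{\ell}\phi_i+\frac{z_+}{n}.$$
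Summing over the lots proves the claim. □

**Lemma 3.** *If $a$ is wide and $i'$ lies in its feeder, then $\pi_a-\phi_{i'}\ge4\sigma_a$.*

*Proof.* Write $a=[i,i+w)$ and $v=iL/n\le L$. Since $w\le i/r$, we have $\sigma_a\le\pi_a(e^{v/r}-1)\le2\pi_av/r$. Since $i'\le3i/4$,
$$\pi_a-\phi_{i'}\ge\pi_a(1-e^{-v/4})\ge\frac{\pi_av}{4+v}\ge\frac{8\pi_av}{r}.\qquad\square$$

**Lemma 4.** $R\ge V-\tfrac32z_+U/n-z_+B$.

*Proof.* Define the *balance* of a piece as the price LOGBID receives for it, minus its nominal price if it ever becomes due. An unsold piece receives $0$. Then $R-V$ is $\beta/n$ times the total balance. Write $J=J(T)$.

A piece that is neither pooled nor an advance sale is sold as soon as it is due, so its balance is nonnegative. An advance sale in cell $a$ has balance at least $-\sigma_a$. If it never becomes due, its balance is at least $\pi_a$, and we set this amount aside as a *bonus*. Pooled pieces still held at the end lose at most $z_+n^2$ in total. Two contributions remain.

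*Ends of rounds.* When a round of $a$ ends, its $\Pi_a$ pooled pieces sell at a price of at least $\pi_a$. By Lemma 3, their total balance is at least $4\sigma_a\Pi_a$. The advance sales lose at most
$$\sigma_a\delta_ac_a\le\sigma_a(\delta_a+4\Pi_a).$$
The net loss is therefore at most $\sigma_a\delta_a$. For each cell, the values $\delta_a$ sum to at most $J$ over its rounds. Also $\sum_a\sigma_a\le z_+$. The total net loss is at most $z_+J$.

*Pooled pieces that expire earlier.* Say that a round of a wide cell $a$ *fails* if its first lot expires in a slot of the round that does not reach $a$. Only in a failed round can a pooled piece be sold in a slot that does not reach $a$. Such pieces lose at most
$$\pi_aK_aw_a/2\le\pi_aw_a/2+\pi_aQ_a .$$
At least $n$ lots arrive during a failed round, so each cell has at most $J/n$ such rounds. Since $\sum_aw_a\le n$, the first terms total at most $z_+J/2$.

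We pay the second terms from the bonuses. Consider an advance sale of a storage $S$ that is counted in $Q_a$ at the start of a failed round. It is not yet due at that time, because $S$ still holds a piece of lower index from the same lot. Its lot is older than the first lot of the round, so it expires no later than that lot. Until then, all prices in the round are below $\pi_a\le\pi_{a(S)}$. Hence the piece never becomes due, and it carries the bonus $\pi_{a(S)}$.

The piece has expired before the next round of $a$ begins. It is therefore counted in at most one failed round of each cell $a\le a(S)$. Its total charge is at most
$$\sum_{a\le a(S)}2^{\,a-a(S)-1}\pi_a\le\pi_{a(S)},$$
which its bonus covers.

The total balance is thus at least $-\tfrac32z_+J-z_+n^2$. Multiplying by $\beta/n$ completes the proof. □

**Lemma 5.** *After every slot there are at most $A+2\log_2n+2$ sealed storages.*

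*Proof.* List them as $S_1,\dots,S_k$ in order of sealing. Their cells satisfy $a_1\ge\dots\ge a_k$, since reaching a cell empties the sealed storages below it.

The slot that sealed $S_{i-1}$ reached $a_i$. The round that produced $S_i$ therefore began after that slot. For $i\ge2$, all lots of this round are younger than those of $S_1$. Since $S_1$ is nonempty, none of them has expired. So $q_i=q(S_i)$ has not changed since $S_i$ was sealed.

Fix $i\ge3$, and let $w,Q,K$ and the final values $\delta,c,\Pi$ refer to the round that produced $S_i$. The storage $S_{i-1}$ was present when $Q$ was computed, so
$$Q\ge2^{\,a_i-a_{i-1}-1}q_{i-1}.$$

Since $S_i$ is nonempty, $c<w$. Hence the cell is wide and $4\Pi/\delta<c<w$. If every lot of the round had contributed to the pool, we would have $\Pi\ge\delta w/2$, a contradiction. So the quota was filled, and $\Pi=Kw/2>Q$. It follows that
$$q_i=\delta c>4\Pi>4Q\ge2\cdot2^{\,a_i-a_{i-1}}q_{i-1}.$$
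Iterating gives $q_k\ge2^{k-2-A}q_2$. The claim follows from $q_2\ge1$ and $q_k\le n^2$. □

**Lemma 6.** *Each storage and each remaining quota can be recorded in $O(\log n)$ bits.*

*Proof.* Every storage is an interval of lots times an interval of indices. For a pool this is immediate. Suppose that cell $a$ feeds $a'$. Every round of $a$ lies within a round of $a'$, so the lots taken by pool $a'$ form an initial segment of the round of $a$. Hence the open storage of $a$ has the stated form. Sales and expiry preserve this form when it is sealed.

We record lot numbers relative to $J(t)$, so that all endpoints are at most $n$. A sealed storage also records its value $c_a\le n$. Finally, $Q_a\le n^2$, so $K_a\le n^2+1$. □

Lemmas 2 and 4 give $R\ge\Gamma/L-7\theta U/n-O(1)$, and Lemma 1(a) gives the competitive ratio. All offers lie in $\{0,\phi_0,\dots,\phi_{n-1}\}$. There are at most $2A$ pools and open storages, so Lemmas 5 and 6 give the remaining bounds of Theorem 1.

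## 4. Lower bounds

### 4.1. Strategies with bounded memory

**Theorem 2.** *Fix $\theta>1$ and either problem. As $\varepsilon\to0$, every deterministic $(\alpha+\varepsilon)$-competitive strategy with $M$ bits of memory satisfies*
$$M\ge\left(\tfrac1{16}-o(1)\right)\log_2^2(1/\varepsilon),$$
*whatever its number of bids. This remains true if, before each slot, it also receives a reading of its storage level with adversarial error at most $\varepsilon B$.*

We construct a fair price process on which a nearly optimal strategy must nearly break even. To do so, it must remember about $\log(1/\varepsilon)$ price peaks, each to about $\log(1/\varepsilon)$ bits.

**The input.** Scale so that $B=1$, and put
$$\eta=\theta\varepsilon,\qquad H=z_+-z_-,\qquad k=\lfloor\tfrac14\log_2(1/\eta)\rfloor,\qquad h_j=H2^{-j}.$$
Choose $N\ge k$ such that $\tau=H2^{-N}\le\eta$. The *windows* $\mathcal W_j=[z_-+h_j,\,z_-+2h_j)$, for $1\le j\le k$, are disjoint and decreasing.

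A *climb* has prices $z_-,z_-+\tau,z_-+2\tau,\dots$ up to its *peak*. It is then padded with slots of price $0$ to length $2^N+1$, so its length does not reveal its peak.

A *phase* starts with one slot of supply $1$ and price $0$. It then runs climbs $0,1,\dots,k+1$, unless it ends earlier. Each of climbs $1,\dots,k$ brings supply $1/k$ in its first slot, and there is no other supply. At price $v$ in climb $j$, the following rules apply.

1. If $v=z_+$, the climb stops. The phase continues if $j=0$ and ends otherwise.
2. If $1\le j\le k$ and $v\in\mathcal W_j$, the price rises with probability $(v-z_-)/(v+\tau-z_-)$. Otherwise the climb stops and the phase continues.
3. In all other cases, the price rises with probability $v/(v+\tau)$. Otherwise the climb stops and the phase ends.

In a concatenation of phases, $P(s)$ is the highest price between the arrival of $s$ and the end of its phase. Indeed, the first slot of the next phase closes the selling period of every earlier unit. Within a phase, only units of the first slot can reach the end of their selling period, and only after they have seen $z_+$.

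Such inputs are therefore saturated, and $\Gamma$ is a sum over phases. Let $X$ be the value of $R-\Gamma/L$ for one phase.

**Lemma 7.** *For every feasible strategy and every preceding sequence of phases, $\mathbb E X\le2\tau$.*

*Proof.* Consider a reference seller that has sold the fraction $L^{-1}\ln(v/z_-)$ of each unit of the phase, where $v\ge z_-$ is the highest price that the unit has seen. Let $R^0$ and $b^0$ be its revenue and level. Since
$$(v+\tau)\ln(1+\tau/v)\le\tau+\tau\ln(1+\tau/v)$$
and the phase has supply at most $2$, we have $R^0\le\Gamma/L+2\tau$.

Let $\lambda$ be the current price during a climb. When the climb stops, set $\lambda=z_-$ if the phase continues and $\lambda=0$ if it ends. Counting revenue from the start of the phase, define
$$D=R-R^0+\lambda(b-b^0).$$
Just before climb $0$, we have $\lambda=z_-$, both revenues are zero and $b\le1=b^0$. So $D\le0$.

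Supply and sales at price $\lambda$ leave $D$ unchanged. In padding slots only the strategy can sell, and a sale at price $0$ cannot increase $D$. Rules 2 and 3 preserve the conditional mean of $\lambda$. Under Rule 1, $\lambda$ drops while $b^0=0\le b$, which cannot increase $D$.

Thus $D$ is a supermartingale. At the end $\lambda=0$, so $\mathbb E R\le\mathbb E R^0$. □

In particular, some next phase always has $X\le2\tau$. Every phase has supply at least $1$, and $\tau$ can be arbitrarily small. By the equality case in the proof of Lemma 1, no strategy has a ratio below $\alpha$, even with unlimited memory.

From now on, fix an $(\alpha+\varepsilon)$-competitive strategy.

**Lemma 8.** *There is a sequence of phases after which $\mathbb E|X|\le8\eta$ for the next phase.*

*Proof.* By Lemma 1(b), the sum of $X+2\eta$ over a finite sequence of phases is bounded below. Choose a sequence whose sum is within $\eta$ of the infimum. Every possible next phase then has $X\ge-3\eta$, and hence $|X|\le X+6\eta$. Now apply Lemma 7. □

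Fix this sequence. Let $\mathcal E$ be the event that the next phase reaches climb $k+1$. On $\mathcal E$, let $\xi=(\xi_1,\dots,\xi_k)$ be the peaks of climbs $1,\dots,k$, so that $\xi_j\in\mathcal W_j$.

The transition probabilities telescope. They give
$$\Pr[\mathcal E]=\frac{z_-}{z_+}\prod_{j=1}^k\frac{z_-}{2(z_-+h_j)}\ge\frac{z_-}{z_+}e^{-H/z_-}2^{-k}.$$
Given $\mathcal E$, the $\xi_j$ are independent, and each value of $\xi_j$ has probability at most $2\tau/h_j$. Independently of $\xi$, the last climb stops at each grid point $v<z_+$ with probability at least $\tau z_-/z_+^2$.

Let $\mu(\xi)$ be the state of the strategy just before the last climb. The constants $C_1,C_2$ below depend only on $\theta$.

**Lemma 9.** *There is a set of vectors $\xi$, of conditional probability at least $1/2$, in which $\mu(\xi)=\mu(\xi')$ implies*
$$\max_j|\xi_j-\xi'_j|\le\Delta:=C_2\sqrt{\eta k2^k}.$$

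*Proof.* The supply history is the same throughout $\mathcal E$. The revenue of the strategy in a last climb with peak $v$ is therefore a function $g_\mu(v)$ of its state and $v$ alone.

The supply of climb $j$ has highest price $\max\{\xi_j,v\}$, because the windows decrease. Hence
$$X=e_\xi+g_{\mu(\xi)}(v)-f_\xi(v),\qquad f_\xi(v)=\frac1{kL}\sum_{j=1}^k(v-\xi_j)^+,$$
where $e_\xi$ does not depend on $v$.

Put $\|f\|=\tau\sum_{v<z_+}|f(v)|$, with the sum over grid points. Lemma 8 and the probability bounds above give
$$\mathbb E\big[\,\|e_\xi+g_{\mu(\xi)}-f_\xi\|\ \big|\ \mathcal E\,\big]\le C_1\eta2^k.$$
Take the set on which this norm is at most $2C_1\eta2^k$. By Markov's inequality, it has conditional probability at least $1/2$.

If $\xi$ and $\xi'$ lie in this set and share a state, then $\|f_\xi-f_{\xi'}-e\|\le4C_1\eta2^k$ for some constant $e$. The windows are disjoint, so between $\xi_j$ and $\xi'_j$ the function $f_\xi-f_{\xi'}$ is affine with slope $\pm1/(kL)$.

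For every real $c$ and integer $m\ge0$, we have $\sum_{i=0}^m|i-c|\ge m^2/4$. The norm is therefore at least $|\xi_j-\xi'_j|^2/(4kL)$, which proves the claim. □

We may assume $C_2\ge1$, so that $\tau\le\Delta$. By Lemma 9, the vectors of the set that share one state have conditional probability at most $\prod_j(4\Delta/h_j)$. Therefore
$$\frac12\le2^M\left(\frac{4\Delta}{H}\right)^k2^{k(k+1)/2}.$$
Taking logarithms,
$$M\ge\frac k2\log_2\frac1\eta-k^2-O(k\log k)=\left(\frac1{16}-o(1)\right)\log_2^2\frac1\varepsilon .$$

For the version with a meter, take the infimum in Lemma 8 over phases together with their admissible readings. In the next phase, give exact readings until the last climb. During that climb, shift all readings by the constant that rounds its initial level to a multiple of $\varepsilon$. The last revenue then depends only on $v$, the state and this rounded level. The same count applies with $M+\log_2(2+1/\varepsilon)$ in place of $M$. This completes the proof of Theorem 2.

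### 4.2. Buyers without virtual storage

A natural way to bid with only the physical storage is to attach a fixed price to each segment of it, as in state-of-charge-dependent bids [10]. Fix segment sizes $g_1,\dots,g_m$ with sum at most $B$, and prices $\theta\ge\psi_1>\dots>\psi_m\ge1$. Let $G(p)=\sum_{i:\psi_i\ge p}g_i$.

An *order-up-to* buyer purchases just enough to cover its demand and end the slot with at least $G(p(t))$ in storage. It may read its exact level.

**Theorem 3.** *The best competitive ratio of an order-up-to buyer is $\sqrt\theta$. It is attained with a single segment.*

By comparison, $\alpha\sim\sqrt{\theta/2}$ as $\theta\to\infty$. For this class of buyers, additional bids give no worst-case benefit.

*Proof.* The upper bound is due to Chau et al. [6, Theorem 1]: without renewable supply or losses, filling the storage whenever $p(t)\le\sqrt\theta$ is $\sqrt\theta$-competitive.

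For the lower bound, suppose that the ratio is $c$. A segment priced at $\theta$ is always full and can be discarded, so assume $\psi_1<\theta$. Put $F=\sum_ig_i\psi_i$. Each of the following two cycles ends with an empty storage and can be repeated indefinitely.

The first cycle presents prices $\psi_1,\dots,\psi_m,1$ without demand, followed by demand $B$ at price $\theta$. The buyer pays at least $F$, while an offline buyer pays $B$. Hence $F/B\le c$.

The second cycle begins with the same prices. For $i=m,\dots,1$, it then presents demand $g_i$ at a price just above $\psi_i$. It ends with demand $B$ at price $\theta$. The buyer drains its storage before the last slot and pays $F+B\theta$ in total. An offline buyer fills up at price $1$ and buys the intermediate demands directly, paying arbitrarily close to $B+F$.

Since $(v+\theta)/(1+v)$ decreases in $v$,
$$c\ge\frac{F/B+\theta}{1+F/B}\ge\frac{c+\theta}{1+c}.$$
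This gives $c^2\ge\theta$. □

## 5. Concluding remarks

For deterministic bidding with a lossless storage and no rate limits, we determined up to a constant factor the memory needed to approach the optimal competitive ratio. Logarithmically many virtual storages suffice. If each is recorded in $O(\log(1/\varepsilon))$ bits, logarithmically many are also necessary.

We have not optimized the constants of LOGBID or evaluated it on market traces. The leading constant of the memory bound remains open, as does the corresponding trade-off under charge and discharge rate limits.
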